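# Globally Convergent Velocity and Landmark Position Estimation Using IMU and Unlabeled Bearing Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the estimation of the velocity, the gravity vector and the positions of $N$ static landmarks from an inertial measurement unit (IMU) and a calibrated monocular camera whose bearings carry no labels. Features are not tracked, and each image contains an unknown subset of the landmarks. We show that the problem is exactly linear in the $O(N^4)$ coefficients of one polynomial. If every landmark is persistently detected along $N+1$ separated directions, the linear system is uniformly observable. For known $N$, this gives a globally exponentially stable (GES) observer that performs no data association and is robust to small sensor errors. With only $N$ directions, there are scenes that no estimator can reconstruct. With an exact IMU, a corrected version of the observer is strongly consistent under random missed detections, Poisson clutter of any known intensity, and von Mises–Fisher bearing noise of any known positive concentration. It also identifies $N$ from an upper bound. The pose is recovered whenever a non-aligned set of landmarks with known coordinates fits into the map in only one way.

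## I. Introduction

An IMU and a single camera form one of the smallest sensor suites with which a vehicle can estimate its motion and map its surroundings. Filters based on linearization need a good initial guess, which has motivated observers with global guarantees. Wang and Tayebi [1] showed that the body-frame landmark positions, velocity and gravity obey a linear time-varying (LTV) system. They obtained a GES observer under persistency of excitation (PE) of each bearing. Related designs use parameter estimation [2], extended Lie groups [3], reduced-order models [4] and optical flow [5].

These observers take correspondences as an input, either as landmark labels or as the flow of tracked features. Finding correspondences is the data association problem. When landmarks look alike or leave the field of view, it is usually solved by comparing measurements with predictions, so a good estimate is needed after all. Existing approaches to unknown association include expectation-maximization [6], random finite set filters [7] and alternating minimization [8]. They do not guarantee convergence to the true state from an arbitrary initial estimate. The semidefinite relaxation in [9] concerns localization in a known map.

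Algebraic removal of labels has a long history, and we borrow from it. Symmetric functions of measurements were introduced into tracking by Kamen [10]. Krishnamurthy [11] used them to obtain consistent estimates of constant parameters when every source is observed at each step. Multiplying the constraints of all candidate models, and recovering the factors from gradients, is the idea of generalized principal component analysis [12] and of recursive switched-system identification [13]. The closest work is that of Wagner [14], who represents unlabeled points by a product of linear forms (their Chow form). He notes that $N+1$ complete views from known cameras in general position permit linear triangulation. The count $N+1$ goes back to Rényi and Heppes [15], [16]. In our problem, however, the camera positions depend on the unknown velocity and gravity, and an image may contain a single anonymous bearing.

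In this paper, we show that labels are unnecessary for global convergence. We form the Chow form of the landmarks as they would be seen during a free fall from the current state. The IMU propagates this polynomial linearly, and each bearing constrains it linearly, whichever landmark produced it. The main technical step is to prove uniform observability over an explicit horizon when each landmark is persistently seen along $N+1$ separated directions. This yields a GES observer (Theorem 1). Linearity also allows noise and clutter with known statistics to be removed on average, even when individual detections cannot be attributed to landmarks (Theorem 2). To our knowledge, these are the first global convergence results for recursive monocular-inertial mapping without correspondences.

## II. Mathematical Preliminaries

### A. Notations and Definitions

Polynomials are identified with their coefficient vectors, and quadratic forms with their symmetric matrices. We write $\|\cdot\|$ for Euclidean and induced norms, and $\mathbb S^2$ for the unit sphere. The constants $c,C>0$ may change from line to line. They may depend on the scene, the motion, the sensors and the design parameters, but not on the time index or the initial estimate.

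Let $\xi\in\mathbb R^3$ and $\tau,\sigma\in\mathbb R$. We denote by $\mathcal P^n$ the space of polynomials
$$G(\xi,\tau,\sigma)=\sum_{d=0}^n\sigma^{n-d}G_d(\xi,\tau),$$
where $G_d$ is homogeneous of degree $d$ in $\xi$ and has degree at most $2d$ in $\tau$. This space has dimension $(n+1)(n+2)(n+3)(3n+2)/12$. It is spanned by the products of $n$ *generators*, namely $\sigma$ and the entries of $\xi$, $\tau\xi$ and $\tau^2\xi$. We call $G$ *monic* if $G_0=1$. The subspace $\{G_0=0\}$ is denoted by $\mathcal P^n_0$, and $\Pi$ is the orthogonal projection onto it.

For $U\in\mathbb{SO}(3)$, $h\in\mathbb R$ and an $\mathbb R^3$-valued polynomial $r(\tau)$ of degree at most two, define
$$(S[U,h,r]G)(\xi,\tau,\sigma)=G\big(U\xi,\ \tau+h,\ \sigma-(U\xi)^\top r(\tau)\big).$$
This substitution acts linearly on the generators. It is therefore a linear map of $\mathcal P^n$, and it preserves $G_0$. Direct substitution gives
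$$\begin{aligned}
S[U',h',r']\,S[U,h,r]&=S[UU',\,h+h',\,r(\cdot+h')+Ur'],\\
S[U,h,r]^{-1}&=S[U^\top,-h,-U^\top r(\cdot-h)],\\
\|S[U,h,r]\|&\le C(1+h^2+\|r\|)^n.
\end{aligned}\tag{1}$$

For a form $\psi(\xi)$ of degree $n$ and $z\in\mathbb S^2$, let $Q_z(\psi)$ be the mean of $\psi^2$ over the great circle orthogonal to $z$. The Funk–Hecke formula [17] states that the mean of a spherical harmonic $Y_\ell$ of degree $\ell$ over the circle $\{\xi\in\mathbb S^2:\xi^\top z=x\}$ is $P_\ell(x)Y_\ell(z)$, where $P_\ell$ is the Legendre polynomial. Expanding $\psi^2=\sum_{\ell=0,2,\dots,2n}Y_\ell$ on $\mathbb S^2$, one obtains
$$Q_z(\psi)=\sum_\ell P_\ell(0)Y_\ell(z).\tag{2}$$
Thus $Q_z$ is a positive semidefinite quadratic form that depends smoothly on $z$.

## III. Problem Formulation

### A. Kinematic Model

As in [1], the attitude $R$, position $p$ and body-frame velocity $v$ satisfy
$$\dot R=R\omega^\times,\qquad \dot p=Rv,\qquad \dot v=-\omega^\times v+\eta+a,$$
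where $\omega^\times y=\omega\times y$ and $\eta=R^\top g$. The constant gravity vector $g$ is unknown. The IMU measures the continuous signals $\omega$ and $a$, and $a$ is bounded.

Images are taken at times $t_0<t_1<\cdots$, with $h_k=t_{k+1}-t_k\in[\underline h,\bar h]$ and $\underline h>0$. We write $R_k,v_k,\eta_k$ for the values at $t_k$. The IMU determines the usual preintegrated increments [18]:
$$\Delta R_k=R_k^\top R_{k+1},\quad \Delta v_k=\int_{t_k}^{t_{k+1}}\!R_k^\top Ra\,dt,\quad \Delta p_k=\int_{t_k}^{t_{k+1}}\!(t_{k+1}-t)R_k^\top Ra\,dt.$$
The free-fall trajectory $r_k(\tau)=p(t_k)+\tau R_kv_k+\tfrac12\tau^2g$ then satisfies
$$r_{k+1}(\tau)=r_k(\tau+h_k)+R_k(\Delta p_k+\tau\Delta v_k),\qquad R_{k+1}=R_k\Delta R_k.\tag{3}$$

### B. Unlabeled Monocular Bearing Measurements

The scene consists of $N\ge1$ distinct, static, unknown landmarks $p_1,\dots,p_N$. Their body-frame positions are $q_{i,k}=R_k^\top(p_i-p(t_k))$. The camera center is $o_k=p(t_k)+R_kp_c$, with $p_c$ known, and it never coincides with a landmark. The inertial-frame and body-frame bearings are
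$$u_{i,k}=\frac{p_i-o_k}{\|p_i-o_k\|},\qquad z_{i,k}=R_k^\top u_{i,k}=\frac{q_{i,k}-p_c}{\|q_{i,k}-p_c\|}.$$
Image $k$ supplies only the unordered list
$$Z_k=\{z_{i,k}:i\in V_k\},$$
where $V_k\subseteq\{1,\dots,N\}$ is unknown and may be empty.

**Assumption 1.** There exist an integer $w$ and $\varepsilon\in(0,1]$ with the following property. For each landmark $i$, any $w$ consecutive images include $N+1$ images $k$ with $i\in V_k$ whose bearings satisfy $\|u_{i,k}\times u_{i,k'}\|\ge\varepsilon$ pairwise.

**Remark 1.** Suppose that each bearing $u_i(t)$ is uniformly continuous and satisfies the PE condition of [1], namely $\int_t^{t+\delta_o}(I-u_iu_i^\top)\succeq\mu_oI$ for all $t$. Then Assumption 1 holds whenever each landmark is detected sufficiently often. Indeed, $s\mapsto\|u_i(t)\times u_i(s)\|$ starts at zero and reaches $\varepsilon_0=\sqrt{\mu_o/\delta_o}$ within time $\delta_o$. It therefore takes the values $0,\varepsilon_0/N,\dots,\varepsilon_0$. Since $\|u\times u'\|=\|uu^\top-u'u'^\top\|$ obeys the triangle inequality, sufficiently close samples give $\varepsilon=\varepsilon_0/(2N)$. Assumption 1 also permits long, bounded absences from the field of view.

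The objective is to estimate $v_k$, $\eta_k$ and the set of landmarks. The map error is
$$e_k=\min_{\varpi}\max_i\|\hat q_{\varpi(i),k}-q_{i,k}\|,$$
where $\varpi$ ranges over permutations. The number $N$ is known, except in Corollary 1.

## IV. Observer Design

### A. Landmark Position and Velocity Estimation

We take as the state the monic polynomial
$$F_k(\xi,\tau,\sigma)=\prod_{i=1}^N\Big(\sigma+\xi^\top\big(q_{i,k}-\tau v_k-\tfrac12\tau^2\eta_k\big)\Big)\in\mathcal P^N.\tag{4}$$
Equivalently, $F_k=S_kF^\circ$, where $S_k=S[R_k,t_k,r_k]$ and $F^\circ=\prod_i(\sigma+\xi^\top p_i)$. Define the known linear maps
$$A_k=S[\Delta R_k,\,h_k,\,\Delta p_k+\tau\Delta v_k],\qquad (HG)(\xi)=G(\xi,0,-\xi^\top p_c).$$
By (1) and (3), $A_kS_k=S_{k+1}$. Moreover, $HF_k=\prod_i\xi^\top(q_{i,k}-p_c)$ vanishes on the plane orthogonal to any bearing. We obtain the LTV system
$$F_{k+1}=A_kF_k,\qquad M_kHF_k=0,\qquad M_k:=\sum_{z\in Z_k}Q_z,\tag{5}$$
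in which no label appears. For $j\le k$, let $\Psi_{j,k}=(A_{k-1}\cdots A_j)^{-1}$, with $\Psi_{k,k}=I$.

Most elements of $\mathcal P^N$ are not products of the form (4). Observability of (5) therefore requires more than uniqueness of the physical scene. The following lemma is the key to excluding all other solutions.

**Lemma 1.** Let $f(\xi,\tau)$ be homogeneous of degree $n\ge1$ in $\xi$ and of degree at most $2n$ in $\tau$. Let $\varepsilon\in(0,1]$, and consider $L\ge34n^3/\varepsilon$ disjoint real intervals. Suppose that for each interval there are times $\tau_0,\dots,\tau_n$ in it and unit vectors $u_0,\dots,u_n$ such that $\|u_j\times u_{j'}\|\ge\varepsilon$ for $j\ne j'$, and $f(\cdot,\tau_j)$ vanishes on $u_j^\perp$ for every $j$. Then $f=0$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Under Assumption 1, the sequences $r_k$ and $F_k$ are bounded. Moreover, with $T=w\lceil34N^3/\varepsilon\rceil$, there exists $\mu>0$ such that
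$$\sum_{j=k-T+1}^kM_j(H\Psi_{j,k}E)\ge\mu\|E\|^2\qquad\forall E\in\mathcal P_0^N,\ k\ge T.\tag{6}$$

*Proof.* See Appendix B. ∎

Since the leading coefficient of $F_k$ is known, (6) is the required uniform observability property. We propose the observer
$$\begin{aligned}
W_k&=\lambda A_{k-1}^{-\top}W_{k-1}A_{k-1}^{-1}+H^\top M_kH,\\
\Pi W_k\hat F_k&=0,\qquad \hat F_k\ \text{monic},
\end{aligned}\tag{7}$$
with $\lambda\in(0,1]$ and $W_0$ symmetric. This is a fading-memory Kalman filter in information form.

Let $\Omega_k$ be the block of $W_k$ on $\mathcal P_0^N$. The second line of (7) is a linear system with matrix $\Omega_k$. If $\Omega_k$ is singular, we set $\hat F_k=\sigma^N$. For a given $\Omega_0\succ0$, any monic initial estimate can be selected through the remaining entries of $W_0$.

The physical estimates are read from $\hat F_k$ and are not fed back.

1. The coefficient of $\sigma^{N-1}$ in $F_k$ is $\xi^\top(\sum_iq_{i,k}-N\tau v_k-\frac N2\tau^2\eta_k)$. The corresponding coefficient of $\hat F_k$ defines $\hat v_k$ and $\hat\eta_k$.
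2. Let $\Xi=\{(1,s,s^2):s=0,1,\dots,N(N-1)\}$. Among the $\xi\in\Xi$ for which $\hat F_k(\xi,0,\cdot)$ has distinct real roots $\sigma_1,\dots,\sigma_N$, choose one that maximizes the smallest gap between roots. For $N=1$, define this gap to be one. Set
$$\hat q_{i,k}=\frac{\nabla_\xi\hat F_k}{\partial_\sigma\hat F_k}(\xi,0,\sigma_i).\tag{8}$$
If there is no such $\xi$, or if some result has norm greater than $2+\|\hat F_k\|$, set all $\hat q_{i,k}=0$.

Let $\tilde F_k=F_k-\hat F_k$, $\tilde v_k=v_k-\hat v_k$ and $\tilde\eta_k=\eta_k-\hat\eta_k$.

**Lemma 3.** Under Assumption 1, every monic $\hat F_k$ satisfies $e_k+\|\tilde v_k\|+\|\tilde\eta_k\|\le C\|\tilde F_k\|$.

*Proof.* See Appendix C. ∎

We now allow imperfect data. Measured rotations lie in $\mathbb{SO}(3)$ and measured bearings in $\mathbb S^2$. Let $\nu_k$ bound the errors in the increments from $t_{k-1}$ to $t_k$ and in the bearings of image $k$. In addition, $Z_k$ may contain $\chi_k$ arbitrary false detections.

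**Theorem 1.** Suppose that Assumption 1 holds. Fix $0<\lambda<\rho<1$, $\Omega_0\succ0$ and $\bar\chi\ge0$. There exist $\kappa,\bar\nu>0$ such that, if $\nu_j\le\bar\nu$ and $\chi_j\le\bar\chi$ for all $j$, then for every initial estimate and all $k\ge k_0\ge0$,
$$\|\tilde F_k\|\le\kappa\rho^{k-k_0}\|\tilde F_{k_0}\|+\kappa\sum_{j=k_0+1}^k\rho^{k-j}(\nu_j+\chi_j).\tag{9}$$
In particular, with exact data, $\tilde F=0$ is uniformly GES, and the map, velocity and gravity errors converge exponentially. If instead $W_0=0$ and the data are exact, then $\hat F_k=F_k$ for all $k\ge T$.

*Proof.* In this proof, $A_k$, $\Psi_{j,k}$ and $M_k$ are computed from the measured data, and $\bar\nu\le1$. Let $l=k-j$. By (1), $A_{k-1}\cdots A_j=S[U,h,r]$, where $h\le\bar hl$ and $r$ is affine with slope $O(l)$ and constant term $O(l^2)$. Applying (1) to the inverse gives
$$\|\Psi_{j,k}\|\le C(1+k-j)^{2N}.\tag{10}$$
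Iterating (7), one has
$$W_k=\lambda^k\Psi_{0,k}^\top W_0\Psi_{0,k}+\sum_{j=1}^k\lambda^{k-j}\Psi_{j,k}^\top H^\top M_jH\Psi_{j,k}.\tag{11}$$
Since $\Psi_{j,k}$ preserves $\mathcal P_0^N$, (10) implies $\Omega_k\preceq CI$.

All terms of (11) are positive semidefinite on $\mathcal P_0^N$. For $k\ge T$, keep only the genuine detections in the last $T$ images. Their Gramian differs from that in (6) by $O(\bar\nu)$, so $\Omega_k\succeq\frac12\lambda^T\mu I$ for small $\bar\nu$. For $k<T$, the first term of (11) gives a positive lower bound. Hence $cI\preceq\Omega_k\preceq CI$ for all $k$.

Put $E_k=A_{k-1}^{-1}F_k-F_{k-1}\in\mathcal P_0^N$. Since $F_k$ is bounded and (5) holds for exact data,
$$\|E_k\|\le C\nu_k,\qquad\|M_kHF_k\|\le C(\nu_k+\chi_k).$$
Let $\bar A_k$ be the restriction of $A_k$ to $\mathcal P_0^N$, so that $\Pi A_k^{-\top}=\bar A_k^{-\top}\Pi$. By the second line of (7), $\Pi W_kF_k=\Omega_k\tilde F_k$. Applying the first line to $F_k$ and projecting gives
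$$\Omega_k\tilde F_k=\lambda\bar A_{k-1}^{-\top}\Omega_{k-1}\tilde F_{k-1}+y_k,$$
where $y_k=\lambda\bar A_{k-1}^{-\top}\Omega_{k-1}E_k+\Pi H^\top M_kHF_k$ has norm at most $C(\nu_k+\chi_k)$. Iterating this identity and using (10), the bounds on $\Omega_k$ and $\lambda^l(1+l)^{2N}\le C\rho^l$ proves (9). Lemma 3 transfers the bound to the physical errors.

Finally, with exact data and $W_0=0$, (5) and (11) give $W_kF_k=0$, while (6) gives $\Omega_k\succ0$ for $k\ge T$. Thus $\hat F_k=F_k$. ∎

### B. Estimation Under Large Noise and Clutter

The bound (9) is informative when errors are small and false detections are rare. We now remove both restrictions on the camera by using a statistical model.

**Assumption 2.** The trajectory is deterministic, and the images are independent and generated as follows.

1. Landmark $i$ is detected in image $k$ with an unknown probability $\theta_{i,k}$. For some $\theta_0>0$, the sets $V_k=\{i:\theta_{i,k}\ge\theta_0\}$ satisfy Assumption 1.
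2. A detected bearing $z$ is reported as a random $z'\in\mathbb S^2$ whose law is invariant under rotations about $z$. The law of $z^\top z'$ is fixed and known, and $\beta_\ell:=\mathbb E P_\ell(z^\top z')\ne0$ for all even $\ell$.
3. False detections form a Poisson process on $\mathbb S^2$ with a known finite intensity measure $\Lambda$.

The second condition holds for the von Mises–Fisher density, proportional to $\exp(Kz^\top z')$, for every $K>0$. Indeed, by Rodrigues' formula, $\beta_\ell$ is a positive multiple of $\int_{-1}^1e^{Kx}(1-x^2)^\ell dx$.

Following the principle of adjusted least squares [19], define, in the notation of (2),
$$Q_z^*(\psi)=\sum_\ell\beta_\ell^{-1}P_\ell(0)Y_\ell(z),\qquad M_k^*=\sum_{z\in Z_k}Q_z^*-\int_{\mathbb S^2}Q_z^*\,\Lambda(dz).$$
The Funk–Hecke formula gives $\mathbb E Q^*_{z'}=Q_z$, and the integral is the mean contribution of the clutter. Therefore
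$$\mathbb E M_k^*=\sum_{i=1}^N\theta_{i,k}Q_{z_{i,k}}.\tag{12}$$

**Theorem 2.** Suppose that Assumption 2 holds, and run (7) with $W_0=0$ and $M_k^*$ in place of $M_k$. Let the errors in the IMU increments be bounded by $\nu\ge0$ and independent of the images. Define the memory $m=\min\{k,1/(1-\lambda)\}$, with $m=k$ if $\lambda=1$.

There exist $c_0,\kappa>0$ and, for each $\alpha\ge2$, a constant $C_\alpha$, all independent of $k,\lambda,\nu$, with the following property. If $x\ge1$ and
$$\delta:=\frac{x}{\sqrt m}+\nu m^3\le c_0,$$
then, with probability at least $1-C_\alpha x^{-\alpha}$,
$$e_k+m\|\tilde v_k\|+m^2\|\tilde\eta_k\|\le\kappa\delta.\tag{13}$$
In particular, if $\lambda=1$ and $\nu=0$, then almost surely
$$e_k\le k^{-1/2+o(1)},\qquad\|\tilde v_k\|\le k^{-3/2+o(1)},\qquad\|\tilde\eta_k\|\le k^{-5/2+o(1)}.$$

*Proof.* See Appendix D. ∎

**Corollary 1.** In the setting of Theorem 2 with $\lambda=1$ and $\nu=0$, suppose that only a bound $\bar N\ge N$ is known. Run the observer on each of $\mathcal P^1,\dots,\mathcal P^{\bar N}$. Almost surely, for all sufficiently large $k$, the smallest degree for which $|\hat F_k^\top W_k\hat F_k|\le k^{2/3}$ is $N$.

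*Proof.* See Appendix D. ∎

**Remark 2.** The three exponents in Theorem 2 are those of fitting a parabola to $k$ labeled noisy samples. For small $\nu>0$, a memory of order $\nu^{-2/7}$ gives a map error of order at most $\nu^{1/7}$ in probability, at every sufficiently large time.

### C. Pose Estimation

Suppose that the inertial coordinates of a subset $\mathcal A$ of the landmarks, called anchors, are known. The anchors are not identified in the images.

**Assumption 3.** The set $\mathcal A$ contains three non-aligned points, and the identity is the only proper rigid motion that maps $\mathcal A$ into $\{p_1,\dots,p_N\}$.

This condition is necessary when $g$ is unknown. If another such motion exists, applying its inverse to the scene, the trajectory and the gravity vector preserves all the data but changes the pose.

Fix three non-aligned anchors. For each ordered triple of estimated landmarks, compute a rigid motion that best aligns it with these anchors in the least-squares sense [20]. Among these at most $N^3$ candidates, let $(\hat R_k,\hat p_k)$ minimize
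$$D(\hat R,\hat p)=\max_{y\in\mathcal A}\min_i\|y-\hat p-\hat R\hat q_{i,k}\|.$$

**Proposition 1.** Under Assumptions 1 and 3, $\|\hat R_k-R_k\|+\|\hat p_k-p(t_k)\|\le Ce_k$. Hence the pose error inherits the bounds on the map error given by Theorems 1 and 2.

*Proof.* See Appendix E. ∎

## V. Example: Sharpness of the Excitation Condition

The following example is a projective version of the classical regular-polygon construction for discrete projections (see [15], [16]).

**Proposition 2.** For every $N\ge1$, there are a smooth periodic motion and two disjoint sets of $N$ landmarks that produce identical data. In both scenes, every landmark is detected in every image, along $N$ nonparallel directions in any $N$ consecutive images. Thus $N+1$ cannot be replaced by $N$ in Assumption 1, for any estimator.

*Proof.* Take $R=I$, $p_c=0$ and $t_k=k$. For $j$ modulo $2N$ and $l=0,\dots,N-1$, put
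$$p^{(j)}=\frac{(1,\ \sin(j\pi/N),\ 0)}{2+\cos(j\pi/N)},\qquad o_l=(0,-\cot\phi_l,0),\qquad\phi_l=\frac{(2l+1)\pi}{2N}.$$
Let the camera visit $o_0,\dots,o_{N-1}$ smoothly and periodically. The $2N$ points $p^{(j)}$ are distinct and lie off the line containing the $o_l$. Each is therefore seen along $N$ nonparallel directions. The vector $p^{(j)}-o_l$ is a positive multiple of
$$\Big(1,\ 2\cot\phi_l+\frac{\cos(j\pi/N-\phi_l)}{\sin\phi_l},\ 0\Big).$$
This expression is unchanged by $j\mapsto2l+1-j$, which exchanges even and odd indices. The even points and the odd points thus give the same list of bearings in every image. ∎

## VI. Conclusions

Monocular-inertial estimation from unlabeled, intermittent bearings admits an exact linear model. When each of the $N$ landmarks is persistently seen along $N+1$ separated directions, a Kalman-type observer for this model is GES, and this count is sharp in the worst case. With an exact IMU, a corrected observer is strongly consistent under the known noise and clutter laws of Assumption 2.

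The price is a matrix of order $O(N^4)$, for example $476$ when $N=5$. The observability horizon is polynomial, but the error constants are obtained by compactness and may grow quickly with $N$. Numerical performance has not been evaluated here. Bounding these constants and estimating IMU biases remain open.

## Appendix

### A. Proof of Lemma 1

Suppose that $f\ne0$, and put $\varepsilon'=\varepsilon/(n(n+1))$.

*Step 1: reduction to a plane.* For $\zeta\in\mathbb S^2$, call an interval *good* if $|\zeta^\top(u_j\times u_{j'})|\ge\varepsilon'$ for all its pairs $j\ne j'$. If $\zeta$ is uniform on $\mathbb S^2$, its component along any fixed unit vector is uniform on $[-1,1]$. Each of the $n(n+1)/2$ pairs therefore fails with probability at most $1/(n(n+1))$. Hence the expected number of good intervals is at least $L/2$, and at least $L/2$ intervals are good for a set of $\zeta$ of positive measure.

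Only finitely many $\zeta$ make $f$ vanish on $\zeta^\perp\times\mathbb R$, because $\zeta^\top\xi$ must then divide $f$. Fix a $\zeta$ that has at least $L/2$ good intervals and is not one of these.

In a good interval, $f(\cdot,\tau_j)$ vanishes on the line spanned by $\zeta\times u_j$. We call these the *marked lines*. They lie in $\zeta^\perp$. Those of one interval make pairwise angles of at least $\varepsilon'$, since
$$(\zeta\times u_j)\times(\zeta\times u_{j'})=\big(\zeta^\top(u_j\times u_{j'})\big)\zeta.$$

*Step 2: a grid.* Take $J=\lfloor\pi/\varepsilon'\rfloor+1$ equally spaced lines through the origin of $\zeta^\perp$. Rotate this grid so that no grid line is marked and $f$ vanishes identically in $\tau$ on none of them. Only finitely many rotations are excluded.

Let $\xi',\xi''$ be an orthonormal basis of $\zeta^\perp$ with $\xi'$ on a grid line, and set $\varphi(s,\tau)=f(s\xi'+\xi'',\tau)$. This polynomial has degree $n$ in $s$, with leading coefficient $f(\xi',\tau)$. The other grid lines correspond to values $s_1,\dots,s_{J-1}$, which cut $\mathbb R$ into $J$ open cells. Since $\pi/J<\varepsilon'$, the marked lines of a good interval fall in $n+1$ different cells.

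*Step 3: counting.* Let $\bar\varphi$ be the product of the distinct irreducible factors of $\varphi$ that involve $s$. It is square-free over $\mathbb R(\tau)$. Hence $\operatorname{Res}_s(\bar\varphi,\partial_s\bar\varphi)$ is a nonzero polynomial in $\tau$, of degree at most $2n(2n-1)$. Call $\tau$ *exceptional* if it is a zero of
$$f(\xi',\tau)\,\operatorname{Res}_s(\bar\varphi,\partial_s\bar\varphi)(\tau)\prod_{b=1}^{J-1}\varphi(s_b,\tau).$$
There are at most $2n(J+2n-1)$ exceptional times.

Consider an interval with no exceptional time. The factors of $\varphi$ that do not involve $s$, and the leading coefficient of $\bar\varphi$, divide $f(\xi',\tau)$. They do not vanish on the interval. Thus $\varphi(\cdot,\tau)$ and $\bar\varphi(\cdot,\tau)$ have the same roots, and the latter has constant degree and simple roots. The real roots remain real, move continuously and never meet any $s_b$. The number of roots in each cell is therefore constant on the interval, and at most $n$ cells ever contain a root. Such an interval is not good.

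Every good interval thus contains an exceptional time, so
$$L\le4n(J+2n-1)\le4n\Big(\frac{\pi n(n+1)}{\varepsilon}+2n\Big)\le\frac{(8\pi+8)n^3}{\varepsilon}<\frac{34n^3}{\varepsilon}.$$
This contradiction proves the lemma.

### B. Proof of Lemma 2

*Step 1: a uniform version of Lemma 1.* There exists $\gamma>0$ such that, for all $i$, all $k\ge T$, all $1\le n\le N$ and all $f$ with the degrees in Lemma 1,
$$\sum_{k-T<j\le k:\ i\in V_j}Q_{u_{i,j}}\big(f(\cdot,t_j-t_k)\big)\ge\gamma\|f\|^2.\tag{14}$$
To see this, split the $T$ images into $\lceil34N^3/\varepsilon\rceil$ consecutive blocks of length $w$. In each block, keep $n+1$ of the detections given by Assumption 1. The relative times lie in $[-T\bar h,0]$, each time in a block exceeds those in earlier blocks by at least $\underline h$, and the directions within a block are $\varepsilon$-separated. The configurations with these properties form a compact set. The retained sum is continuous in the configuration and in $f$, and it is positive for $\|f\|=1$ by Lemma 1. Its minimum gives (14).

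*Step 2: boundedness.* Apply (14) with $n=i=1$ and $f=\xi^\top(p_1-r_k(\tau))$. For a unit vector $\xi\perp u_{1,j}$ one has $\xi^\top p_1=\xi^\top o_j$, and hence
$$|f(\xi,t_j-t_k)|\le\|o_j-r_k(t_j-t_k)\|\le\|p_c\|+\tfrac12(T\bar h)^2\sup_t\|a(t)\|.$$
Thus $r_k$ is bounded, and so are $o_k$ and $F_k$.

*Step 3: the output in the inertial frame.* We include a time scale $m\ge1$ for later use. For $G\in\mathcal P^n$, define
$$(B_kG)(\xi,\tau,\sigma)=G\big(R_k\xi,\ \tau/m,\ \sigma-(R_k\xi)^\top r_k(\tau)\big).$$
The map $B_k$ is invertible and preserves $G_0$. It satisfies $\|B_k\|\le C$ uniformly in $m$, and $B_kF^\circ=F_k$ when $n=N$.

Note that $B_kG=S_kG'$, where $G'(\xi,t,\sigma)=G(\xi,(t-t_k)/m,\sigma)$. Since $\Psi_{j,k}S_k=S_j$, the map $\Phi_j:=H\Psi_{j,k}B_k$ is given by
$$(\Phi_jG)(\xi)=G\big(R_j\xi,\ s_j,\ -(R_j\xi)^\top o_j\big),\qquad s_j=\frac{t_j-t_k}{m}.\tag{15}$$
Put $f_i(\xi,\tau)=G(\xi,\tau,-\xi^\top p_i)$, which has the degrees in Lemma 1. If $\xi\perp z_{i,j}$, then $o_j$ can be replaced by $p_i$ in (15). Therefore
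$$Q_{z_{i,j}}(\Phi_jG)=Q_{u_{i,j}}\big(f_i(\cdot,s_j)\big).\tag{16}$$

*Step 4: conclusion.* A nonzero polynomial in $\sigma$ of degree less than $N$ over $\mathbb R(\xi,\tau)$ cannot have the $N$ distinct roots $-\xi^\top p_i$. The linear map $G\mapsto(f_1,\dots,f_N)$ is thus injective on such polynomials, and
$$\sum_i\|f_i\|^2\ge c\|G\|^2\quad\text{for }G\in\mathcal P_0^N,\text{ and for }G\in\mathcal P^n\text{ with }n<N.\tag{17}$$
Take $m=1$ and $E=B_kG$ with $G\in\mathcal P_0^N$. By (16), (14) and (17), the left side of (6) is at least $c\|G\|^2$. Since $\|E\|\le C\|G\|$, (6) follows.

### C. Proof of Lemma 3

The velocity and gravity errors are linear in $\tilde F_k$, so only $e_k$ needs attention.

A nonzero vector is orthogonal to at most two elements of $\Xi$. There are $N(N-1)/2$ pairs of landmarks, so some $\xi\in\Xi$ makes the roots $-\xi^\top q_{i,k}$ of $F_k(\xi,0,\cdot)$ distinct. Their differences depend only on $R_k$. By compactness of $\mathbb{SO}(3)$, the best smallest gap is at least $4d_0$, for some $d_0>0$ independent of $k$.

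The roots of monic polynomials are uniformly continuous on bounded sets of coefficients. Hence, if $\|\tilde F_k\|$ is below a fixed threshold, the estimated and true roots can be matched within $d_0/2$ for every $\xi\in\Xi$. For the best true $\xi$, each estimated root is alone in a disc centered on the real axis. These roots are therefore real, with gaps at least $3d_0$. It follows that the selected $\xi$ has true gaps at least $2d_0$.

Differentiating (4) shows that (8) returns $q_{i,k}$ exactly when $\hat F_k=F_k$. The pairs $(F,\xi)$, with $F$ in the closure of $\{F_k\}$ and root gaps at least $2d_0$, form a compact set. Near this set, the roots and (8) are smooth functions of the coefficients, by the implicit function theorem. The error of (8) is thus at most $C\|\tilde F_k\|$ below a fixed threshold.

For a unit vector $\xi$, each coefficient of $F_k(\xi,0,\cdot)$ has modulus at most $\|F_k\|$. Cauchy's root bound, with $\xi$ parallel to $q_{i,k}$, gives $\|q_{i,k}\|\le1+\|F_k\|$. The reset to zero is therefore inactive when $\|\tilde F_k\|$ is sufficiently small.

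Above any fixed positive threshold, one has $e_k\le3+2\|F_k\|+\|\tilde F_k\|\le C\|\tilde F_k\|$. This completes the proof.

### D. Proofs of Theorem 2 and Corollary 1

Condition on the IMU errors and fix $k$. We work on $\mathcal P^n$ with $n\le N$, and write $l=k-j$. Taking $c_0$ small ensures that $m$ is large and $\nu m^3\le1$. Constants in this proof do not depend on $k,\lambda,\nu$. With $B_k$ and $\Phi_j$ defined from the true motion as in Appendix B, put
$$W'=\frac1mB_k^\top W_kB_k,\qquad\bar W=\frac1m\sum_{j=1}^k\lambda^l\,\Phi_j^\top(\mathbb EM_j^*)\Phi_j.$$

*Step 1: the mean matrix.* By (12) and (16), $\bar W\succeq0$, and $\bar WF^\circ=0$ when $n=N$. For $l<m$, one has $\lambda^l\ge(1-1/m)^m\ge1/4$.

Consider the last $n_1=\lfloor m/T\rfloor$ blocks of $T$ images, which end at $k_b=k-bT$ for $0\le b<n_1$. Apply (14) at $k_b$ to $f_i(\xi,s_{k_b}+\tau/m)$, whose norm is at least that of its constant term in $\tau$. This gives
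$$G^\top\bar WG\ge\frac{\theta_0\gamma}{4m}\sum_i\sum_{b<n_1}\|f_i(\cdot,s_{k_b})\|^2.$$
Let $n_2=\lfloor n_1/(2n+1)\rfloor\ge cm$. The sets $\{b,b+n_2,\dots,b+2nn_2\}$, for $0\le b<n_2$, are disjoint. Each supplies $2n+1$ nodes in $[-\bar h,0]$ that are separated by at least $n_2T\underline h/m\ge c$. By Lagrange interpolation, each contributes at least $c\|f_i\|^2$ to the inner sum. By (17),
$$\bar W\succeq cI\ \text{ on }\mathcal P_0^N\text{ if }n=N,\text{ and on all of }\mathcal P^n\text{ if }n<N.\tag{18}$$

*Step 2: the IMU errors.* Run (3) backward from $(R_k,r_k)$ with the measured increments, and call the result $(R_j',r_j')$. Then $\|R_j'-R_j\|\le\nu l$. The difference $r_j'-r_j$ is affine, and the step at lag $l$ adds a term of size $O(\nu l)$ to it. Its slope is therefore $O(\nu l^2)$ and its constant term is $O(\nu l^3)$. Consequently, $o_j'=r_j'(0)+R_j'p_c$ satisfies $\|o_j'-o_j\|\le C\nu l^3$.

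Let $\Phi_j'$ be given by (15) with $(R_j',o_j')$. The derivation of (15) applies to the measured increments, so (11) gives
$$W'=\frac1m\sum_{j=1}^k\lambda^l\,\Phi_j'^\top M_j^*\Phi_j'.$$
Both $\Phi_j$ and $\Phi_j'$ send each generator to a linear form of norm at most $C(1+l/m)^3$. The two images differ by at most $C\nu m^3(1+l/m)^3$. Taking products of $n$ generators yields
$$\|\Phi_j\|+\|\Phi_j'\|\le C(1+l/m)^{3n},\qquad\|\Phi_j'-\Phi_j\|\le C\nu m^3(1+l/m)^{3n}.$$
For every fixed $d$, one has $\sum_{l<k}\lambda^l(1+l/m)^d\le Cm$, because either $k=m$ or $\lambda^l\le e^{-l/m}$. Hence $\|\bar W\|\le C$ and $\|\mathbb EW'-\bar W\|\le C\nu m^3$.

*Step 3: the fluctuations.* The matrices $M_j^*$ are independent. Their moments of every order are uniformly bounded, since $\|M_j^*\|\le C(1+|Z_j|)$ and $|Z_j|$ is at most $N$ plus a Poisson variable.

The Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum X_j\|_{L^\alpha}^2\le C_\alpha\sum\|X_j\|_{L^\alpha}^2$ for independent centered variables and $\alpha\ge2$. Applied entrywise, this bounds the $L^\alpha$ norm of $W'-\mathbb EW'$ by $C_\alpha/\sqrt m$. By Markov's inequality and Step 2,
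$$\|W'-\bar W\|\le C\delta\tag{19}$$
with probability at least $1-C_\alpha x^{-\alpha}$.

*Step 4: the estimation error.* Let $n=N$ and suppose that (19) holds. By (18), the block of $W'$ on $\mathcal P_0^N$ has a uniformly bounded inverse when $c_0$ is small. The monic polynomial $\hat G=B_k^{-1}\hat F_k$ satisfies $\Pi W'\hat G=0$. Thus $E=F^\circ-\hat G\in\mathcal P_0^N$ satisfies
$$\Pi W'E=\Pi(W'-\bar W)F^\circ,$$
so $\|E\|\le C\delta$. Since $\tilde F_k=B_kE$, Lemma 3 gives $e_k\le C\delta$. The coefficient of $\sigma^{N-1}$ in $B_kE$ is $E_1(R_k\xi,\tau/m)$. Hence $\|\tilde v_k\|\le C\delta/m$ and $\|\tilde\eta_k\|\le C\delta/m^2$, which proves (13).

If $\lambda=1$ and $\nu=0$, take $x=k^\vartheta$ with $0<\vartheta<1/6$, and $\alpha>1/\vartheta$. By the Borel–Cantelli lemma, (19) holds almost surely for all large $k$ with $\delta=k^{\vartheta-1/2}$. Letting $\vartheta$ decrease to zero along a sequence proves the stated rates.

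*Step 5: the number of landmarks.* With $\lambda=1$, one has $\hat F_k^\top W_k\hat F_k=k\,\hat G^\top W'\hat G$. If $n<N$, then (18), (19) and $\|\hat G\|\ge1$ show that this is at least $ck$ for large $k$. If $n=N$, then
$$\hat G^\top W'\hat G=E^\top\bar WE+\hat G^\top(W'-\bar W)\hat G=O(\delta).$$
The test statistic is then $O(k^{1/2+\vartheta})=o(k^{2/3})$. This proves Corollary 1.

### E. Proof of Proposition 1

Let $X$ and $\hat X$ be the true and a candidate pose, viewed as rigid motions. Write $Y=X\hat X^{-1}=(U,b)$ and $|Y|=\|U-I\|+\|b\|$. Applying $U$ to two edges of the triangle of fixed anchors and to their cross product gives
$$|Y|\le C\max_y\|Yy-y\|,\tag{20}$$
where $y$ ranges over these three anchors.

Define $D_0(Y)=\max_{y\in\mathcal A}\min_i\|Yy-p_i\|$. Then $D_0(Y)\le C|Y|$, and we claim that $D_0(Y)\ge c|Y|$. For small $|Y|$, the landmark nearest to $Yy$ is $y$, so (20) applies. For large $|Y|$, one has $D_0(Y)\ge\|b\|-C$. On the compact intermediate range, $D_0$ is continuous and positive by Assumption 3. This proves the claim.

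Since $\|y-\hat Xq_{i,k}\|=\|Yy-p_i\|$, one has $|D(\hat X)-D_0(Y)|\le e_k$. The correctly matched triple has a least-squares residual of norm at most $\sqrt3\,e_k$. By (20), its candidate satisfies $|Y|\le Ce_k$, and hence $D\le Ce_k$. The selected candidate has no larger value of $D$, so it also satisfies $|Y|\le Ce_k$. The result follows from $\hat X=Y^{-1}X$ and the boundedness of $p(t_k)$.
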